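# Bayesian Opponent Modeling in Imperfect-Information Games: Game-Independent Mixing and a Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian player keeps a posterior over its opponent's strategy and best-responds to the posterior mean. When plays are only partly observed, this posterior has exponentially many terms, and existing methods replace it by a finite library or by its mode. We determine which independent Dirichlet priors permit efficient inference about a fixed opponent with perfect recall. The answer is a condition, *plan-coherence*, that one backward pass over the opponent's decisions can check.

Under a plan-coherent prior, the Gibbs sampler that alternates between hidden histories and strategies, started at the prior mean, comes within total variation $\varepsilon$ of the posterior after $O(n\log(n/\varepsilon))$ iterations on any $n$ plays. The bound does not depend on the game or the prior, and it is optimal up to the logarithm. Each iteration has essentially the cost of an expectation-maximization (EM) iteration.

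Conversely, fix any Dirichlet prior that fails the condition, and give each of the opponent's private types an independent copy of it. Then neither posterior sampling nor approximate Bayesian best response is possible in polynomial time on worst-case games and data, unless NP = RP. The same test with different exponents gives the exact boundary for maximum-a-posteriori estimation. For mixture weights under a symmetric Dirichlet prior with fixed parameter $\alpha$, the sampling threshold is $\alpha=1$. This settles the constant-parameter case of a question left open by Sontag and Roy.

## 1 Introduction

An agent that meets the same opponent repeatedly seldom sees enough to pin down that opponent's strategy. Cards are folded unseen, valuations stay private, and most situations never arise. Southey et al. [1] proposed to handle this uncertainty by placing a Dirichlet prior at each of the opponent's information sets and responding to the posterior. The resulting *Bayesian best response* maximizes the agent's expected payoff in the next play. We call this agent the learner.

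We study whether this posterior can be computed efficiently in finite two-player games with imperfect information, against a fixed opponent with perfect recall. Each play may have several hidden explanations, so the posterior after $n$ plays is a mixture indexed by all ways of explaining them jointly. Nguyen, Seo, and Wang [2] recently made its mode accessible. Their Observation-Induced Strategy Reconstruction (OISR) runs EM on the histories compatible with the data, and it converges to the maximum-a-posteriori (MAP) value whenever the prior is *coherent*. Their work suggests two questions. Can the whole posterior be obtained at a similar cost? And is a condition on the prior necessary?

We answer both with one test. Written in the opponent's realization weights, a Dirichlet prior is a product of powers. We call it *plan-coherent* if the exponents have a nonnegative sum along every pure continuation of every opponent sequence. This holds exactly when the prior is log-concave in realization weights (Lemma 1). Our algorithm, Observation-Induced Posterior Sampling (OIPS), replaces both steps of OISR by random draws. It is the data augmentation sampler of Tanner and Wong [3] run on OISR's representation, and our contribution is its analysis.

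We prove that under a plan-coherent prior, OIPS mixes from the prior mean in $O(n\log(n/\varepsilon))$ iterations, and that $\Omega(n)$ iterations can be necessary (Theorem 1). The constant is absolute. The bound requires no identifiability, no exploration by the learner, and no assumption that the data fit the model. For comparison, the guarantee of [2] needs at least $n\log\Gamma$ iterations to bring the log posterior within one of its maximum, where $\Gamma$ is a covering parameter of the instance. In games of any size, a random draw from the posterior thus has nearly the same iteration guarantee as its mode. Averaging draws gives an approximate Bayesian best response in polynomial time (Corollary 1).

We then show that no other fixed Dirichlet prior admits a worst-case guarantee. If a prior fails the test by any amount, and the opponent has arbitrarily many private types with independent copies of it, then sampling and Bayesian best response are intractable unless NP = RP (Theorem 2). This includes every prior with one common Dirichlet parameter, once the opponent can act twice in a play. MAP estimation obeys a parallel dichotomy, whose tractable side is strictly larger than the coherent class of [2]. For mixtures over a strategy library, the sampling threshold is $\alpha=1$ (Corollary 2).

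### 1.1 Related Work

**Bayesian opponent modeling.** Southey et al. [1] approximate the posterior by reweighting strategies drawn from the prior. Ganzfried and Sun [4] compute posterior means exactly in a restricted class of games by summing over hidden assignments. Ganzfried [5] maximizes a concave log posterior in sequence form. Nguyen, Seo, and Wang [2] introduce coherent priors, the compact representation that we use, and a library method, Strategy Library Mixture Estimation (SLME). The idea of reading the prior as a product of powers of realization weights comes from their analysis. Their results concern point estimates.

**Convergence of data augmentation.** Diebolt and Robert [6] establish geometric convergence for finite mixtures. Rosenthal [7] gives rates for models on finite sample spaces, with constants that depend on the model. Diaconis, Khare, and Saloff-Coste [8] solve the Beta–binomial chain exactly and show that it takes order $n$ steps. Our lower bound is their example, and our upper bound says that no plan-coherent instance is slower by more than a logarithm. Recent bounds cover regression models [9] and jointly strongly log-concave, smooth targets [10], neither of which includes the present model. We know of no earlier polynomial mixing bound for these samplers that holds for all data and arbitrarily many mixture components.

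**Log-concave sampling.** General samplers apply to any log-concave posterior, at a cost polynomial in its dimension [11]. Kalai and Vempala [12] use log-concavity for universal portfolios, whose wealth function has the form of our likelihood. We use the localization lemma of Lovász and Simonovits [13] and the spectral-profile method of Goel, Montenegro, and Tetali [14]. The new step is a one-dimensional bound on how much the hidden histories reveal about the strategy (Lemma A.1).

**Hardness of inference.** Sontag and Roy [15] study topic proportions in latent Dirichlet allocation with known topics, which is our library model. They observe that sampling is tractable for $\alpha\ge1$ by log-concavity. They prove hardness for MAP problems and for sampling with very small parameters, and they leave the general sampling question open. Our reduction uses the classical device of forcing Boolean values with a convex objective [16]. Correlated observations amplify any local failure of log-concavity until this device applies.

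## 2 Problem Formulation

**Strategies and realization weights.** We follow the model of [2] and drop the opponent's subscript. Each opponent information set $I$ has an action set $A(I)$ and a preceding sequence $\rho(I)$. Forced moves are omitted, so $|A(I)|\ge2$. We write $Ia$ for $\rho(I)$ followed by action $a$ at $I$, and $S$ for the set of sequences, including the empty sequence $\emptyset$. We call this structure the opponent's *decision tree*.

A behavioral strategy $\sigma$ has realization weights $y_s=\prod_{(I,a)\in s}\sigma(a\mid I)$. These form the sequence-form polytope [17]
$$Y=\Big\{y\ge0:\ y_\emptyset=1,\ \ \sum_{a\in A(I)}y_{Ia}=y_{\rho(I)}\ \text{ for every } I\Big\}.$$
Its relative interior $Y_+$ consists of the positive vectors in $Y$.

**Observations.** The learner knows the rules and its own strategies, which may depend on earlier plays. Let $C_{t,s}\ge0$ be the sum, over terminal histories that match the observation in play $t$ and have opponent sequence $s$, of the product of the chance and learner probabilities. The likelihood of $n\ge1$ plays is
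$$L(y)=\prod_{t=1}^n q_t(y),\qquad q_t(y)=\sum_{s\in S}C_{t,s}\,y_s .$$
We assume throughout that every row of $C$ has a positive entry.

A library of $M$ strategies fits the same formulas. It corresponds to one information set with $M$ actions, where $y$ lists the mixture weights and $C_{t,m}$ is the likelihood of play $t$ under member $m$.

**Prior and inference tasks.** The distributions $\sigma(\cdot\mid I)$ have independent Dirichlet priors with parameters $\alpha_{Ia}>0$. Put $\alpha(I)=\sum_a\alpha_{Ia}$. The posterior $\mu$ on $Y$ is proportional to the prior times $L$. We consider three tasks.

1. *Posterior sampling* asks for a draw whose law is close to $\mu$ in total variation.
2. *Bayesian best response* asks for a learner strategy that maximizes posterior expected utility. Utility is linear in $y$, so this is a best response to $\mathbb E_\mu y$. We take utilities in $[-1,1]$.
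3. *MAP estimation*, for pseudocounts $\lambda_{Ia}=\alpha_{Ia}-1\ge0$, asks for a maximizer of $J_n=\log L+\sum_{I,a}\lambda_{Ia}\log\sigma(a\mid I)$.

## 3 Plan-Coherent Priors

**The prior in realization weights.** The substitution $y_{Ia}=y_{\rho(I)}\sigma(a\mid I)$ is triangular, with Jacobian $\prod_Iy_{\rho(I)}^{|A(I)|-1}$. The prior therefore has density proportional to $\prod_{s\ne\emptyset}y_s^{\kappa_s}$ on $Y_+$. Similarly, the prior term of $J_n$ equals $\sum_{s\ne\emptyset}\widehat\kappa_s\log y_s$. With $\lambda(I)=\sum_a\lambda_{Ia}$, the two sets of exponents are
$$\kappa_s=\alpha_s-1-\sum_{I:\rho(I)=s}\big(\alpha(I)-1\big),\qquad \widehat\kappa_s=\lambda_s-\sum_{I:\rho(I)=s}\lambda(I).$$
They differ because the MAP objective omits the Jacobian. Coherence in the sense of [2] is the condition $\widehat\kappa\ge0$.

**The margin test.** For any exponent vector $\beta$, define its *margins* by the backward recursion
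$$m_s(\beta)=\beta_s+\sum_{I:\rho(I)=s}\ \min_{a\in A(I)}m_{Ia}(\beta),\qquad s\ne\emptyset .$$
A *pure continuation* of $s$ selects $s$ and then one action at every information set that follows a selected sequence. Thus $m_s(\beta)$ is the least total exponent of a pure continuation of $s$. The prior is *plan-coherent* if $m_s(\kappa)\ge0$ for every $s\neq\emptyset$.

**Lemma 1 (Margin test).** *The function $\sum_{s\ne\emptyset}\beta_s\log y_s$ is concave on $Y_+$ if and only if every margin $m_s(\beta)$ is nonnegative.*

*Proof.* Fix $y\in Y_+$ and a direction $h$ parallel to $Y$, and put $r_s=h_s/y_s$. The second derivative along $h$ is $-\sum_s\beta_sr_s^2$. The flow constraints give $r_{\rho(I)}=\sum_a\sigma(a\mid I)\,r_{Ia}$.

Suppose the margins are nonnegative. By Jensen's inequality,
$$\sum_am_{Ia}r_{Ia}^2\ \ge\ \Big(\min_am_{Ia}\Big)\sum_a\sigma(a\mid I)\,r_{Ia}^2\ \ge\ \Big(\min_am_{Ia}\Big)r_{\rho(I)}^2 .$$
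Backward induction then shows that the sum of $\beta_{s'}r_{s'}^2$ over $s$ and its extensions $s'$ is at least $m_sr_s^2\ge0$. Summing over the opponent's first decisions proves concavity.

Now suppose $m_{Ia}<0$. Let $x\in Y$ be a pure plan that plays $Ia$ and then follows a minimizing continuation. Let $x'$ be a pure plan that takes another action at $I$ and agrees with $x$ outside the subtree of $I$. Fix $y^+\in Y_+$, and take
$$h=x-x',\qquad y=(1-\eta-\eta^2)x'+\eta x+\eta^2y^+.$$
As $\eta\to0$, we have $\eta r_s\to1$ on the minimizing continuation, while all other $r_s$ stay bounded. Hence $\eta^2\sum_s\beta_sr_s^2\to m_{Ia}<0$, and the function is not concave. ∎

**Examples.** For a library, or an opponent who acts at most once per play, plan-coherence means that every $\alpha_s\ge1$. In any decision tree, every density $\prod_sy_s^{\kappa_s}$ with $\kappa\ge0$ is a plan-coherent Dirichlet prior. This includes the uniform distribution on $Y$, for which $\alpha_s$ is one plus the number of free parameters below $s$.

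In contrast, suppose all parameters equal some $\alpha$ and the opponent can act twice. If $s$ precedes a deepest information set, then
$$m_s(\kappa)=\alpha-1-\sum_{I:\rho(I)=s}(|A(I)|-1)\,\alpha\ \le\ -1 .$$
The case $\alpha=1$ is coherent, so coherence does not imply plan-coherence.

For the MAP exponents, coherence does imply nonnegative margins, but the converse fails. An action with pseudocount $1$, followed by one final information set with pseudocounts $(1,1)$, has $\widehat\kappa_s=-1$ and $m_s(\widehat\kappa)=0$.

## 4 Observation-Induced Posterior Sampling

**Sampler.** Let $\xi_t$ be the opponent's hidden sequence in play $t$, and let $\xi=(\xi_1,\dots,\xi_n)$. The joint posterior of $(y,\xi)$ is proportional to the prior times $\prod_tC_{t,\xi_t}y_{\xi_t}$. OIPS starts at the prior mean, $\sigma(a\mid I)=\alpha_{Ia}/\alpha(I)$, and repeats two conditional draws.

1. Independently for each play $t$, set $\xi_t=s$ with probability $C_{t,s}y_s/q_t(y)$.
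2. Let $N_{Ia}$ count the plays whose $\xi_t$ contains $(I,a)$. Independently for each $I$, draw $\sigma(\cdot\mid I)$ from the Dirichlet distribution with parameters $\alpha_{Ia}+N_{Ia}$.

We also analyze the *collapsed sampler*, the form commonly used for topic models [18]. It initializes $\xi$ by step 1 at the prior mean. Each update then picks $t$ uniformly and redraws $\xi_t$ given the other hidden sequences. The probability of $s$ is proportional to
$$C_{t,s}\prod_{(I,a)\in s}\frac{\alpha_{Ia}+N_{Ia}}{\sum_b(\alpha_{Ib}+N_{Ib})},$$
where the counts omit play $t$. One final application of step 2 produces a strategy.

**Mixing guarantees.** Neither bound below involves the game, the observations, or the prior parameters.

**Theorem 1 (Game-independent mixing).** *There is an absolute constant $c_0$ such that the following holds for every plan-coherent prior, every set of $n$ observed plays, and every $\varepsilon\in(0,1/2]$.*

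*(a) After any $k\ge c_0\,n\log(n/\varepsilon)$ iterations, the output of OIPS is within total variation $\varepsilon$ of $\mu$.*

*(b) The same holds for the collapsed sampler after any $k\ge c_0\,n^2\log(n/\varepsilon)$ updates.*

*Moreover, for every $n$ there is a plan-coherent instance on which OIPS remains at distance more than $1/4$ from $\mu$ for all $k\le n/128$.*

The proof rests on one inequality. With expectations under the joint posterior, define
$$\mathcal E(f):=\mathbb E\operatorname{Var}\big(f(\xi)\mid y\big).$$

**Lemma 2 (Variance inequality).** *There is an absolute constant $c_1\in(0,1)$ such that, under a plan-coherent prior, every $f(\xi)\ge0$ with $\mathbb Ef=1$ satisfies*
$$\mathcal E(f)\ \ge\ c_1\min\Big\{1,\ \frac{\log\mathbb Ef^2}{n}\Big\}\,\mathbb Ef^2 .$$

If $f$ is the density of the sampler's current law of $\xi$ relative to the posterior, one iteration lowers $\mathbb Ef^2$ by at least $\mathcal E(f)$. The quantity $\log\mathbb Ef^2$ starts below $n\log n+n$. By Lemma 2, it falls by a constant per iteration until it reaches $n$, and geometrically after that. Appendix A proves Lemma 2 and Theorem 1.

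**Computation.** OIPS uses the preparation and the compact representation of [2]. An information set on no compatible history keeps its prior, so its distribution can be drawn when it is first needed. At the other information sets, actions on no compatible history can be merged by adding their Dirichlet parameters.

Let $E$ be the set of nonzero entries of $C$, with repeated rows stored once, and let $\bar S$ be the sequences along compatible histories. An iteration takes $O(n+|E|+|\bar S|)$ arithmetic operations and uniform or Gamma draws. For rational inputs, the collapsed updates need only rational arithmetic. A play that reveals the opponent's sequence $s$ just adds one to $\kappa_s$. It can be absorbed into the prior, so that $n$ counts only the ambiguous plays.

**Application to Bayesian best response.** Logarithmically many draws estimate all posterior mean weights to small relative error.

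**Corollary 1.** *Suppose the prior is plan-coherent, and let $\varepsilon,\delta\in(0,1/2]$. Average the realization weights from $B=\Theta(\varepsilon^{-2}\log(|S|/\delta))$ independent runs of OIPS, each with $\Theta(n\log(nB/\delta))$ iterations, where both implied constants are sufficiently large. With probability at least $1-\delta$, a best response to the average has posterior expected utility within $\varepsilon$ of optimal.*

*Proof.* By Theorem 1, we can couple the runs to exact draws except with probability $\delta/2$. The posterior is log-concave, so $\mathbb E_\mu y_s^p\le p!\,(\mathbb E_\mu y_s)^p$ for all integers $p\ge1$ (Eq. (4) in Appendix A.3). Bernstein's inequality and a union bound show that, except with probability $\delta/2$, every coordinate of the average has relative error at most $\varepsilon/2$. Under any learner strategy, the probability of each terminal history then has relative error at most $\varepsilon/2$. Every expected utility is therefore correct to within $\varepsilon/2$. ∎

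## 5 The Tractability Threshold

Fix a decision tree $T$ with rational Dirichlet parameters $\alpha$. A *$(T,\alpha)$-instance* consists of an explicitly given game and a list of observed plays. In the game, the opponent's decision tree is a disjoint union of any number of copies of $T$, one per private type. Each copy carries an independent copy of the prior.

**Theorem 2 (Dichotomy).** *For every fixed $(T,\alpha)$, the following hold over $(T,\alpha)$-instances.*

*(a) If every $m_s(\kappa)\ge0$, then posterior sampling and Bayesian best response can be solved to error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$, counting Gamma draws at unit cost. Otherwise, unless NP = RP, no randomized polynomial-time algorithm samples within total variation $1/4$, and none finds, with probability at least $2/3$, a Bayesian best response to within $1/4$.*

*(b) Suppose every $\alpha_s\ge1$. If every $m_s(\widehat\kappa)\ge0$, then $J_n$ can be maximized to additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Otherwise, maximizing it to additive error $1$ is NP-hard.*

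A negative margin gives a short segment of strategies on which the log prior is strictly convex. The reduction uses observations to make many types follow a common position on this segment. Their priors then push that position to one of its two ends, so it acts as a Boolean variable. Further observations impose clauses on these variables. Appendix B gives the proof and its adaptation to libraries.

**Corollary 2 (Libraries and topic proportions).** *Fix a rational $\alpha>0$, and place the prior $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ on the weights of a library that is given in the input. If $\alpha\ge1$, both samplers satisfy the upper bounds of Theorem 1, whatever the size of the library. If $\alpha<1$, no randomized polynomial-time algorithm samples the posterior within total variation $1/4$ on all inputs, unless NP = RP.*

Reading library members as known topics and observations as words gives the same statement for the topic proportions of one document.

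## 6 Conclusion and Discussion

For independent Dirichlet priors, the margin test separates two regimes. When it succeeds, the natural Gibbs sampler needs a number of iterations nearly linear in the number of plays and independent of the game. When it fails for a prior repeated across private types, no polynomial-time sampler covers all games and data unless NP = RP. Some restriction like the coherence condition of [2] is therefore unavoidable, and the margins give its exact form.

The results have several limits. The cost of an iteration still depends on the number of compatible histories, and computing a best response still requires the game tree. The constant $c_0$ from our proof is large, and we report no experiments. In deep trees, plan-coherent priors put large parameters on early decisions, which may be a poor description of a real opponent. The hardness result concerns worst-case games and data, so it leaves room for fast inference with other priors in particular games. Identifying such games, and deciding whether the factor $\log n$ in Theorem 1 is needed, remain open.

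## A Supplemental Details for Section 4: Mixing Guarantees

Throughout this appendix, the prior is plan-coherent. By Lemma 1, the prior and the posterior have smooth log-concave densities on $Y_+$. For a real function $f$ of $\xi$, write
$$F(y)=\mathbb E[f\mid y],\qquad v(y)=\operatorname{Var}(f\mid y).$$
Both are bounded and smooth on $Y_+$, and neither depends on the prior. We have $\mathcal E(f)=\mathbb Ev=\mathbb Ef^2-\mathbb EF^2$.

### A.1 A Bound Along Segments

Define the increasing function
$$\phi(\tau)=\tau\min\Big\{1,\sqrt{\log(1/\tau)/n}\Big\},\qquad 0<\tau\le\tfrac12 .$$

**Lemma A.1.** *Let $y(u)=(1-u)y^0+uy^1$, where $y^0,y^1\in Y$ and $y(u)\in Y_+$ for $0<u<1$. Let $p(u)\propto w(u)L(y(u))$ be a probability density on $(0,1)$, where $w$ is positive, smooth, and log-concave. Let $\tau(u)$ be its distribution function, and put $\bar\tau=\min\{\tau,1-\tau\}$. Then, along the segment,*
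$$\phi(\bar\tau)^2\Big(\frac{dF}{d\tau}\Big)^2\le44\,v .$$

*Proof.* Primes denote derivatives in $u$. Given $y(u)$, the variables $X_t=y'_{\xi_t}/y_{\xi_t}$ are independent, and $\sum_t\mathbb EX_t=L'/L$. Differentiating the conditional law of $\xi$ gives $F'=\operatorname{Cov}(f,\sum_tX_t)$. Hence
$$F'^2\le v\,\mathcal J,\qquad \mathcal J:=\sum_t\operatorname{Var}X_t .$$
Since $d\tau=p\,du$, it suffices to show that $\mathcal J\le44\,p^2/\phi(\bar\tau)^2$.

*Bounds from nonnegativity.* Because $y^0,y^1\ge0$, each $X_t$ lies in $[-1/(1-u),\,1/u]$. In particular $L'/L\le n/u$. The shifted variable $X_t+1/(1-u)$ lies between $0$ and $1/(u(1-u))$. Its variance is at most its mean times this upper limit, and also at most a quarter of the squared limit. Therefore
$$\mathcal J\le\frac{L'/L+n/(1-u)}{u(1-u)}\qquad\text{and}\qquad\mathcal J\le\frac{n}{4u^2(1-u)^2}.\tag{1}$$

*Bounds from log-concavity of $p$.* Let $u_0$ be the median of $p$. Reversing the segment if necessary, assume $u\le u_0$. Put $h=p/\tau$ and $\Lambda=\log(1/\tau(u))\ge\log2$.

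As a function of $\tau$, the density $p$ is nonnegative and has derivative $(\log p)'$, so it is concave. It follows that $p/\tau$ is nonincreasing, $p/(1-\tau)$ is nondecreasing, and
$$-\frac p{1-\tau}\ \le\ (\log p)'\ \le\ \frac p\tau .$$

The monotonicity of $p/(1-\tau)$ gives $p\le2p(u)$ on $(0,u]$, so $1\le2uh(u)$. Since $h=(\log\tau)'$ is nonincreasing,
$$\Lambda=\int_u^1h\le(1-u)h(u),\qquad \Lambda=\log2+\int_u^{u_0}h\le 2uh(u)+u_0h(u)\le3u_0h(u).$$
Writing $h$ for $h(u)$, we have shown
$$\frac1u\le2h,\qquad\frac1{1-u}\le\frac h\Lambda,\qquad\frac1{u_0}\le\frac{3h}\Lambda.\tag{2}$$

*A bound from log-concavity of $w$.* At the median, $(\log p)'(u_0)\ge-h(u_0)\ge-h$. Thus
$$(\log w)'(u)\ \ge\ (\log w)'(u_0)=(\log p)'(u_0)-\frac{L'}L(u_0)\ \ge\ -h-\frac n{u_0}.$$
Subtracting this from $(\log p)'(u)\le h$ gives
$$\frac{L'}L(u)\le2h+\frac n{u_0}.\tag{3}$$

*Combining the bounds.* If $u\le1/2$, the first bound in (1), together with (2) and (3), yields
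$$\mathcal J\le\frac2u\Big(2h+\frac n{u_0}+2n\Big)\le4h\Big(2h+\frac{3n}{u_0}\Big)\le8h^2+\frac{36\,nh^2}\Lambda .$$
If $u>1/2$, the second bound in (1) and the second bound in (2) give $\mathcal J\le nh^2/\Lambda^2\le2nh^2/\Lambda$. In both cases,
$$\mathcal J\le44\,h^2\max\{1,n/\Lambda\}=44\,p^2/\phi(\tau)^2.\qquad∎$$

### A.2 Proof of Lemma 2

We use the localization lemma [13] in the following form. *Let $g_1,g_2$ be lower semicontinuous, integrable functions on $\mathbb R^D$ with positive integrals. Then there are points $b^0,b^1$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that*
$$\int_0^1\ell(u)^{D-1}g_j\big((1-u)b^0+ub^1\big)\,du>0\qquad\text{for }j=1,2.$$

**Lemma A.2.** *Let $f$ be any real function of $\xi$, and suppose that $\mu(F\ge a)<x\le3/5$. With $c_2=6336$,*
$$\mathbb E(F-a)_+^2\ \le\ c_2\max\Big\{1,\frac n{\log(1/x)}\Big\}\,\mathcal E(f).$$

*Proof.* Put $G=(F-a)_+$ and $\theta=\min\{1,\sqrt{\log(1/x)/n}\}$. We must show that $\mathbb EG^2\le c_2\theta^{-2}\,\mathbb Ev$.

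*One dimension.* First consider a segment and a density as in Lemma A.1, under which $\{F\ge a\}$ has probability less than $x$. Use $\tau\in(0,1)$ as the coordinate.

For $r>0$, each component of the open set $\{G^2>r\}$ is an interval of some length $l<x$. We claim that it has an endpoint with $\bar\tau\ge l/3$. If the interval lies on one side of $1/2$, its inner endpoint has $\bar\tau\ge l$. Otherwise, the values of $\bar\tau$ at its two endpoints sum to $1-l\ge2l/3$.

At such an endpoint, $G^2=r$ and $\phi(\bar\tau)\ge\theta l/3$. A point is an endpoint of at most two components. The co-area formula therefore gives
$$\int_0^1\phi(\bar\tau)\Big|\frac{dG^2}{d\tau}\Big|\,d\tau=\int_0^\infty\sum_{\tau:\,G^2=r}\phi(\bar\tau)\,dr\ \ge\ \frac\theta6\int_0^1G^2\,d\tau .$$
By Cauchy–Schwarz and Lemma A.1, the left side is at most $2(\int G^2)^{1/2}(44\int v)^{1/2}$. Hence $\int G^2\le c_2\theta^{-2}\int v$.

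*Higher dimensions.* Suppose the lemma fails. Then both functions
$$x-\mathbf 1\{F\ge a\}\qquad\text{and}\qquad G^2-c_2\theta^{-2}v$$
have positive $\mu$-integrals. Multiply the posterior density by $\prod_sy_s^\eta$. By dominated convergence, both integrals stay positive for small $\eta>0$. The modified density is continuous on the affine hull of $Y$ and vanishes outside $Y_+$, because a log-concave density is bounded. Its products with the two functions are therefore lower semicontinuous.

The localization lemma gives a weighted segment on which both integrals are positive. This segment is not a single point, since the first inequality would then force $G=0$ and contradict the second. Restrict it to the interval on which the weight is positive, and rescale that interval to $(0,1)$. The weight has the form $wL$, where $w$ is the product of the prior density, $\prod_sy_s^\eta$, and $\ell^{D-1}$. This $w$ is smooth and log-concave, so the two inequalities contradict the one-dimensional case. ∎

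*Proof of Lemma 2.* Let $R=\log\mathbb Ef^2\ge0$.

Suppose first that $R\le5$. Apply Lemma A.2 with $x=3/5$ and thresholds decreasing to a median of $F$. Do the same for $-f$, and add the results. This gives $\operatorname{Var}F\le4c_2n\,\mathcal E(f)$, so
$$5c_2n\,\mathcal E(f)\ \ge\ \operatorname{Var}f=(1-e^{-R})\,\mathbb Ef^2\ \ge\ \frac R6\,\mathbb Ef^2 .$$

Now suppose that $R>5$. We may assume $\mathcal E(f)\le e^R/2$, since otherwise the claim is immediate. Then $Q:=\mathbb EF^2\ge e^R/2$. Take $a=Q/4$ and $x=5/Q$. Markov's inequality gives $\mu(F\ge a)<x\le 3/5$, and $\log(1/x)\ge R-\log10\ge R/2$. Also,
$$\mathbb E(F-a)_+^2\ \ge\ \mathbb EF^2-2a\,\mathbb EF=Q/2\ \ge\ e^R/4 .$$
Lemma A.2 yields $\mathcal E(f)\ge e^R\min\{1,R/n\}/(8c_2)$. In both cases, $c_1=1/(30c_2)$ suffices. ∎

### A.3 Proof of Theorem 1

**Initialization.** If $X\ge0$ has a log-concave distribution, then $(\mathbb EX^p/\Gamma(1+p))^{1/p}$ is nonincreasing in $p>0$, where $\Gamma$ is the Gamma function [19]. Comparing $p=1$ with integer $p$ and with the limit $p\to0$ gives
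$$\mathbb EX^p\le p!\,(\mathbb EX)^p,\qquad\mathbb E\log X\ge\log\mathbb EX-1.\tag{4}$$
Linear images of log-concave measures are log-concave, so (4) applies to every $y_s$ and every $q_t(y)$.

Let $\mathbb E_0$ denote prior expectation, and let $\bar y=\mathbb E_0y$ be the starting point. The first draw of $\xi$ has density
$$f_0(\xi)=\frac{\mathbb E_0L(y)}{L(\bar y)}\cdot\frac{\prod_t\bar y_{\xi_t}}{\mathbb E_0\prod_ty_{\xi_t}}$$
relative to the posterior law of $\xi$. By Hölder's inequality and (4), the first factor is at most $n!$. By Jensen's inequality and (4), the second is at most $e^n$. Thus
$$R_0:=\log\mathbb Ef_0^2\ \le\ \log\max f_0\ \le\ n\log n+n .$$

**Part (a).** Let $f_k$ be the relative density of $\xi$ after $k$ further iterations, and let $R_k=\log\mathbb Ef_k^2$. The next strategy has density $F_k=\mathbb E[f_k\mid y]$ relative to $\mu$, and $f_{k+1}=\mathbb E[F_k\mid\xi]$. Therefore
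$$\mathbb Ef_{k+1}^2\le\mathbb EF_k^2=\mathbb Ef_k^2-\mathcal E(f_k).$$
By Lemma 2,
$$R_{k+1}\le R_k-c_1\min\{1,R_k/n\}.\tag{5}$$
After $O(n\log n)$ iterations, $R_k\le n$. After a further $O(n\log(n/\varepsilon))$ iterations, $R_k\le\varepsilon^2$. The total variation distance of the next strategy from $\mu$ is then at most $\frac12\sqrt{e^{R_k}-1}\le\varepsilon$.

**Part (b).** Let $\xi_{-t}$ omit coordinate $t$. The coordinates of $\xi$ are independent given $y$. The Efron–Stein inequality and the law of total variance give
$$\mathcal E(f)\le\sum_t\mathbb E\operatorname{Var}(f\mid y,\xi_{-t})\le\sum_t\mathbb E\operatorname{Var}(f\mid\xi_{-t}).$$
One collapsed update maps a density $f$ to $\frac1n\sum_t\mathbb E[f\mid\xi_{-t}]$. By convexity, its second moment is at most
$$\mathbb Ef^2-\frac1n\sum_t\mathbb E\operatorname{Var}(f\mid\xi_{-t})\ \le\ \mathbb Ef^2-\frac{\mathcal E(f)}n .$$
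So (5) holds with $c_1/n$ in place of $c_1$, which proves (b).

**Lower bound.** Take one binary decision with a uniform prior, and $n$ observations that reveal nothing about it. The posterior of the first action's probability $y$ is uniform on $[0,1]$. An iteration draws $N\sim\mathrm{Binomial}(n,y)$ and then $y'\sim\mathrm{Beta}(N+1,n-N+1)$.

Given $y$, the mean of $y'-\frac12$ is $\frac n{n+2}(y-\frac12)$, and its variance is at most $1/(2n)$. Starting from $y=\frac12$, we get $\mathbb E(y-\frac12)^2\le k/(2n)$ after $k$ iterations. For $k\le n/128$, the event $|y-\frac12|\ge\frac14$ thus has probability at most $1/16$. Its posterior probability is $1/2$. ∎

## B Supplemental Details for Section 5: Proofs of Theorem 2 and Corollary 2

### B.1 The Tractable Cases

Every copy of $T$ has the same margins. The first half of Theorem 2(a) therefore follows from Theorem 1 and Corollary 1. The case $\alpha\ge1$ of Corollary 2 follows from Theorem 1.

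For Theorem 2(b), Lemma 1 shows that $J_n$ is concave on $Y_+$. Let $y^{\mathrm{unif}}$ be the weights of the uniform strategy. We have $J_n\le0$, and $|J_n(y^{\mathrm{unif}})|$ is polynomial in the input size. By concavity, mixing in $y^{\mathrm{unif}}$ with weight $\eta$ lowers the objective by at most $\eta|J_n(y^{\mathrm{unif}})|$. We may thus restrict to $y\ge\eta y^{\mathrm{unif}}$ with $\eta$ inverse-polynomial, where the ellipsoid method applies.

### B.2 Implementing a Quadratic Log Likelihood

Write $y^c$ for the realization weights of type $c$. Let $A(y)=a_0+\sum_{c,s}a_{c,s}y^c_s$ have rational coefficients whose absolute values sum to at most one. The following *test* shows the learner only a sign, whose mean is $A(y)$.

Chance secretly selects a term of $A$ with probability equal to the absolute value of its coefficient. If no term is selected, it shows a fair sign. For the constant term, it shows the sign of $a_0$. For the term $(c,s)$, it gives the opponent type $c$ and presents the information sets along $s$ in order, stopping if the opponent departs from $s$. It shows the sign of $a_{c,s}$ if the opponent completes $s$, and a fair sign otherwise.

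In our games, the learner begins each play by choosing a test or a bet, unseen by the opponent. Tests pay zero. We add unused tests so that every information set of every type occurs.

Consider a target of the form
$$\Phi(y)=Bu_0-\sum_jb_jA_j(y)^2 .$$
Here $u_0$ is one realization weight, $B$ and the $b_j$ are positive integers with sum $W$, and the coefficients of each affine function $A_j$ have absolute sum at most $4$. For an integer $g\ge 8$, record $b_jg^2$ outcomes of each sign for the test $A_j/g$, and $Bg$ positive outcomes for the test $u_0/g$. Up to an additive constant, the log likelihood is
$$Bg\log\Big(1+\frac{u_0}g\Big)+\sum_jb_jg^2\log\Big(1-\frac{A_j^2}{g^2}\Big)=\Phi+O\Big(\frac{WX^4}g\Big),\tag{6}$$
whenever $|u_0|$ and all $|A_j|$ are at most some $X\in[1,g/2]$. We take $X=4$ and $g=W^2X^4$. The error is then $O(1/W)$, and the number of plays is polynomial in $W$.

### B.3 Hardness of Sampling and Bayesian Best Response

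Let $\varphi$ be the log prior density on the polytope of $T$. Constants below may depend on $(T,\alpha)$. By Lemma 1, $\varphi$ has a positive second derivative at some interior point in some direction. There is therefore an interior segment $\gamma(u)$, $0\le u\le1$, with rational endpoints, along which $\varphi$ is strictly convex. Put
$$\psi(u)=\varphi(\gamma(u))+\varphi(\gamma(1-u))-\varphi(\gamma(0))-\varphi(\gamma(1)).$$
This function is smooth and strictly convex, and it vanishes at $0$ and $1$. So $\psi\le0$ on $[0,1]$, and $\psi$ is bounded away from zero on $[\frac1{10},\frac9{10}]$.

**The instance.** We reduce from monotone one-in-three satisfiability, which is NP-complete [20]. Its input is a set of at most $K^3$ triples from $K$ Boolean variables. It asks for an assignment that makes exactly one variable in each triple true. We may assume that $K$ is large. Set
$$B=K^2,\qquad R=K^3,\qquad Q=K^{16}.$$

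For each $i\in\{0,\dots,K\}$, create a *leader* type. Let $u_i$ be its probability of a fixed first action of $T$. Under the prior, the $u_i$ are independent and have a common Beta distribution. Give each leader $2R$ *follower* types. Half of them have target $\gamma^c=\gamma(u_i)$, and half have target $\gamma^c=\gamma(1-u_i)$. Use Appendix B.2 to implement
$$\Phi=Bu_0-R\sum_{\text{triples }\{i,j,k\}}(u_i+u_j+u_k-u_0)^2-Q\sum_{\text{followers }c}\|y^c-\gamma^c\|_2^2 .$$
The game and the data have size polynomial in $K$.

**Integrating out the followers.** Uniformly over targets $\gamma^c$ on the segment,
$$\int e^{\varphi(y)-Q\|y-\gamma^c\|_2^2}\,dy=Z_Q\,e^{\varphi(\gamma^c)}\big(1+O(Q^{-1/3})\big),\tag{7}$$
where $Z_Q$ is the integral of the Gaussian factor over the affine hull of the polytope. Indeed, within distance $Q^{-1/3}$ of the target, $\varphi$ varies by $O(Q^{-1/3})$. The remaining region contributes at most $e^{-Q^{1/3}}$, while $Z_Q$ is a constant times a fixed power of $Q$.

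There are $O(K^4)$ followers, so the errors in (7) total $o(1)$. The posterior density of $u$, relative to its prior, is thus proportional to $e^{H(u)+o(1)}$, uniformly in $u$, where
$$H(u)=Bu_0+R\sum_{i=0}^K\psi(u_i)-R\sum_{\text{triples }\{i,j,k\}}(u_i+u_j+u_k-u_0)^2 .$$

**Concentration.** Call a Boolean vector $u^*$ a *solution* if $u^*_i+u^*_j+u^*_k=u^*_0$ for every triple. The zero vector is always a solution. A solution with $u^*_0=1$ exists exactly when the instance is satisfiable.

The box of points within $1/R$ of a solution $u^*$ in every coordinate has prior mass at least $e^{-O(K\log K)}$. On this box, $H\ge Bu^*_0-O(K)$. There are two cases.

- If the instance is satisfiable, some such box has $H\ge B-O(K)$. Every $u$ with $u_0\le\frac9{10}$ has $H\le\frac9{10}B$.
- If it is unsatisfiable, the zero box has $H\ge-O(K)$. Consider any $u$ with $u_0\ge\frac1{10}$. Either some coordinate lies in $[\frac1{10},\frac9{10}]$, or rounding $u$ sets $u_0=1$ and violates a triple. In the second case, that triple has $|u_i+u_j+u_k-u_0|\ge\frac35$. Either way, $H\le B-\Omega(R)$.

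In each case, the indicated region falls below the box by $\Omega(K^2)$ in $H$. This outweighs the small prior mass of the box. With posterior probability $1-e^{-\Omega(K^2)}$, we therefore have $u_0>\frac9{10}$ if the instance is satisfiable, and $u_0<\frac1{10}$ otherwise. A sampler with error $1/4$ would decide the instance with bounded error. This would give NP $\subseteq$ BPP, and hence NP = RP.

**Best responses.** Give the learner two bets: that leader $0$ takes the designated first action, and that it does not. A bet pays $1$ if right and $-1$ if wrong. The better bet has posterior value at least $\frac45-o(1)$, and every other choice has value at most zero. Any strategy within $1/4$ of optimal puts probability above $1/2$ on the better bet, and so decides the instance. This proves Theorem 2(a). ∎

### B.4 Hardness of MAP Estimation

Use the same construction with $\varphi=\sum_{I,a}\lambda_{Ia}\log\sigma(a\mid I)$. This function is at most zero, and by Lemma 1 it is not concave in realization weights.

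Splitting at distance $Q^{-1/3}$ as in (7) shows that the maximum of $\varphi-Q\|y-\gamma^c\|_2^2$ over a follower's strategies is $\varphi(\gamma^c)+O(Q^{-1/3})$. After maximizing over the followers, $J_n$ equals a constant plus $H(u)+o(1)$ plus the leaders' log priors.

The leaders' log priors are always at most zero. In each box, they can be made at least $-O(K\log K)$ in total: keep every $u_i$ at distance $1/R$ from its Boolean value, and spread all other probabilities evenly. The $\Omega(K^2)$ gap of Appendix B.3 therefore persists. Any strategy within one of the maximum has $u_0>\frac9{10}$ if the instance is satisfiable, and $u_0<\frac1{10}$ otherwise. This proves Theorem 2(b). ∎

### B.5 Hardness for Libraries

Let $\alpha<1$, and let $T$ be one binary decision with parameters $(\alpha,\alpha)$. Its margins equal $\alpha-1<0$. Take the function $\Phi$ of Appendix B.3, and let $P$ be its number of types.

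Give the opponent one decision with $2P$ actions $(c,s)$, and let the library consist of its pure strategies. For mixture weights $\pi$, put
$$w_c=\pi_{c,1}+\pi_{c,2},\qquad y^c_s=\pi_{c,s}/w_c .$$
Under the symmetric Dirichlet prior, the pairs $y^c$ have independent $\mathrm{Dirichlet}(\alpha,\alpha)$ distributions. They are also independent of $w\sim\mathrm{Dirichlet}(2\alpha,\dots,2\alpha)$.

Let $\tilde y^c_s=P\pi_{c,s}=(Pw_c)\,y^c_s$. Each function $A_j(\tilde y)$, and also $u_0(\tilde y)$, is affine in $\pi$ and bounded by $X=4P$. With $g=W^2X^4$, each of these functions divided by $g$ is the mean of a sign that chance can draw given the opponent's action. By (6), polynomially many observations give log likelihood $\Phi(\tilde y)+o(1)$, up to a constant.

Add a test that reveals $c$, and record each of its $P$ outcomes $N$ times. On their own, these observations change the law of $w$ to $\mathrm{Dirichlet}(2\alpha+N,\dots,2\alpha+N)$ and preserve its independence from $y$. By Chernoff bounds for Gamma variables, a polynomially large $N$ ensures that
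$$\max_c|Pw_c-1|\le W^{-2}$$
except with probability $e^{-40P^2W}$. When this inequality holds, $\Phi(\tilde y)=\Phi(y)+O(1/W)$. In all cases, $|\Phi(\tilde y)|$ and $|\Phi(y)|$ are at most $16P^2W$.

Integrating out $w$ therefore leaves a likelihood for $y$ proportional to $e^{\Phi(y)+o(1)}$, uniformly in $y$. A sample of $\pi$ determines $y$, so the argument of Appendix B.3 proves Corollary 2. ∎
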